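# Learning in time-varying games without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study players who face an unknown sequence of concave games and observe only bounded, noisy estimates of their own payoff gradients. The players share a clock and know all action sets, but they neither communicate nor share randomness, and the games need not be monotone. We construct a policy that, when all players follow it, makes the average Nash gap vanish along every sequence of games of zero entropy. This includes convergent sequences, quasi-periodic sequences, and slowly varying sequences from a compact family. For stationary finite-state environments, zero entropy is also necessary if tracking is to be possible for all payoffs. When the gradient fields lie in a known finite-dimensional space, as in finite games, and have unknown total variation $V_T$, the construction gives cumulative Nash gap $\tilde O(\sqrt T+T^{2/3}V_T^{1/3})$. Up to logarithms, this is optimal even for one player. For stationary ergodic environments of any entropy, with signals that take values in a known finite set or have regular densities, a second policy makes each player's actions asymptotically optimal on average, given that player's observations. Finally, no policy has both asymptotic guarantees, even in two-player zero-sum games. Our policies are not computationally efficient.

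## 1. Introduction

Players who interact repeatedly seldom face the same game twice, and they seldom know which game they are facing. Duvocelle, Mertikopoulos, Staudigl and Vermeulen [7] asked whether such players can follow a moving Nash equilibrium when each sees only a noisy estimate of their own payoff gradient. They proved that mirror descent does so if the stage games are strongly monotone with slowly moving equilibria, or converge fast enough to a strictly monotone limit. They also proposed games driven by ergodic processes as a subject for further work.

These results restrict both the strategic interaction and its evolution. The restrictions suit gradient dynamics, but they need not mark the limits of learning. We therefore ask: *In which changing environments can players with private, noisy feedback learn to play an equilibrium, and what remains attainable when they cannot?*

**Our contributions and prior work.** We give a two-part answer for bounded gradient signals.

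*Equilibrium tracking.* Theorem 5.1 bounds the cumulative Nash gap in arbitrary concave games in terms of the cost of describing the sequence of games, up to a squared approximation error. It has two consequences.

- In any known finite-dimensional family of games, players attain the rate $\tilde O(\sqrt T+T^{2/3}V_T^{1/3})$ without knowing the variation $V_T$ of the gradient fields (Corollary 5.5). This is the rate found by Besbes et al. [3] for a single decision maker.
- One policy tracks equilibrium along every sequence of zero entropy (Theorem 6.2). For stationary finite-state environments, this threshold is exact (Corollary 6.3).

The earlier Nash tracking results that we know of use special structure: strong monotonicity [7, 21], zero-sum or potential structure [2, 23], or a contractive update [11]. For a fixed finite game, regret testing approaches equilibrium through random search, with two players [9] or generic payoffs [10]. Calibration does so using public forecasts of observed play [15].

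The main obstacle is that private noise affects a player's actions and so becomes something the others must predict. Bayesian learning from private histories leads in general only to correlated equilibrium [19]. We let actions depend on a sparse private record, and show that the noise in all the records costs only a fraction of the total description length.

The construction borrows several ideas: the halving algorithm [17], forward induction under a common prior [14], and mixture estimates in Hellinger distance [22]. It also uses random thresholds to stabilize decisions [4, 13], and removes shared randomness by averaging [18].

*Unpredictable environments.* With positive entropy, even a lone player may be unable to track. The natural goal is then rational expectations: each action should be optimal given the player's observations, the true law of the environment, and the other players' policies. Theorem 6.4 achieves this on average in all stationary ergodic environments with regular signal laws, a condition that covers finite signal sets.

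This is a multi-agent counterpart of Algoet's universal decision schemes [1]. Its proof combines Jordan's construction [14] with universal coding; a related result for computable environments is in [16].

Theorem 6.5 shows that the two guarantees require different policies. Its mechanism is purification [12], which also underlies the impossibility theorem of Foster and Young [8].

*Scope.* All players must follow the prescribed policy, which solves very large fixed-point problems. Some inefficiency is to be expected. A polynomial-time version of Corollary 5.5 would compute equilibria of bimatrix games to inverse-polynomial accuracy, which is PPAD-hard [5]. Our results do not subsume those of [7], which use an efficient algorithm, allow unbounded noise, and measure the variation of equilibria rather than payoffs.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

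## 2. Preliminaries

**2.1. Concave games.** Player $i\in[N]$ has a compact convex action set $\mathcal X_i\subset\mathbb R^{d_i}$. Put $\mathcal X=\prod_i\mathcal X_i$, $d=\sum_i d_i$ and $D=\operatorname{diam}\mathcal X$. Each coordinate $k\in[d]$ belongs to one player.

The payoff $u_i$ is concave in $x_i$. The field $v=(\nabla_{x_i}u_i)_i$ belongs to the set $\mathcal C$ of continuous maps $\mathcal X\to[-1,1]^d$, on which we use the norm $\|v\|_\infty=\max_x\|v(x)\|_\infty$.

The *Nash gap* of $x$ is $\max_{x'\in\mathcal X}\langle v(x),x'-x\rangle$. It vanishes exactly at Nash equilibria, and by concavity it bounds the sum of the players' gains from unilateral deviations.

**2.2. Approximate best replies.** Fix $x^0\in\mathcal X$. Let $Q_i^t(z_i)$ be the projection of $x_i^0+tz_i$ on $\mathcal X_i$, and put $Q^t=(Q_i^t)_i$. This map is continuous, and for every $x\in\mathcal X$,
$$t\langle z,x-Q^t(z)\rangle\le\langle Q^t(z)-x^0,x-Q^t(z)\rangle\le D^2/4 .$$
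Hence, if $X^t=Q^t(Z^t)$, any vectors $w^t$ satisfy
$$\sum_{t\le T}\max_{x\in\mathcal X}\langle w^t,x-X^t\rangle\le D\Big(T\sum_{t\le T}\|w^t-Z^t\|^2\Big)^{1/2}+D^2\log(6T).\tag{2.1}$$

## 3. Problem setup

**3.1. Stage games and feedback.** At stage $t$, the players choose $X^t\in\mathcal X$ and nature chooses a concave game with field $v^t\in\mathcal C$. Player $i$ then observes the component $Y_i^t$ of a signal satisfying
$$Y^t\in[-1,1]^d,\qquad \mathbb E[Y^t\mid\mathcal F^{t-1}]=v^t(X^t).$$
Here $\mathcal F^{t-1}$ contains everything that precedes the signal, including $X^t$ and $v^t$. Nature may adapt to the play, and the noise may be correlated across players.

A *policy* specifies each player's action as a function of that player's past signals and private coin tosses. We write $\mathcal F_i^{t-1}$ for this information. Thus all policies are uncoupled: players observe neither payoff functions nor other players' actions.

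**3.2. Types of regret.** The cumulative Nash gap is
$$\operatorname{NGap}(T)=\sum_{t\le T}\max_{x\in\mathcal X}\langle v^t(X^t),x-X^t\rangle .$$
It bounds each player's dynamic regret against every test sequence. Play *tracks equilibrium* if $\operatorname{NGap}(T)=o(T)$. In that case, for every $\varepsilon>0$, the profile $X^t$ is an $\varepsilon$-equilibrium of the current game at all but a vanishing fraction of stages.

Let $\bar v_i^t=\mathbb E[v_i^t(X^t)\mid\mathcal F_i^{t-1}]$, computed under the true law. The cumulative *Bayes gap* is
$$\operatorname{BGap}(T)=\sum_{t\le T}\max_{x\in\mathcal X}\langle\bar v^t,x-X^t\rangle .$$
It bounds the sum of player $i$'s conditional expected stage regrets against any $\mathcal F_i^{t-1}$-measurable test sequence, however fast that sequence varies.

## 4. Distributed learning

Fix a horizon $T$, a finite set $\mathcal M\subset\mathcal C^T$ of *models* $g=(g^1,\dots,g^T)$, and a positive probability distribution $\pi$ on $\mathcal M$. The true sequence need not belong to $\mathcal M$.

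Each player keeps two predictions of their own gradient. The *estimate* is a statistical prediction and is sensitive to noise. The *forecast* determines the action and depends only on a private record of marks. A nonzero mark notes that the estimate was well above or well below the forecast.

Put $n=\lceil\log(6T)\rceil$ and $\kappa=448cN$, where $c\ge2$ is the least integer such that
$$e^{c-2}\ge128N(448cN)^2.\tag{4.1}$$
Thus $c=O(\log(2N))$.

The policy uses a fixed *seed* $(k_t,\tau_t)_{t\le T}\in([d]\times[0,1])^T$, to be chosen in Lemma 5.3. Stage $t$ is a *turn* of the player $i_t$ who owns coordinate $k_t$. For a discrepancy $\xi\in[-2,2]$ and a level $\sigma\in[n]$, define
$$\operatorname{mk}^t(\xi,\sigma)=\operatorname{sgn}(\xi)\,\mathbf 1\{\tau_t<\xi^2/(\kappa\sigma)^2\}.$$

**4.1. Scenarios.** A *scenario* is a triple $\omega=(g,\sigma,f)$. We define a positive distribution $\mu$ on the finite set of scenarios by drawing the three components independently.

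1. The model $g$ has law $\pi$.
2. The schedule $\sigma=(\sigma_i^t)\in[n]^{N\times T}$ is uniform among arrays that are nonincreasing in $t$. There are at most $(T+1)^{Nn}\le e^{Nn^2}$ such arrays.
3. To draw the fault pattern $f\in\{-1,0,1\}^T$, choose $j\ge1$ with probability $2^{-j}$. Then draw independent entries, with probability $e^{-j}/2$ for each nonzero value.

We define forecasts $z^t(\omega)$, gradients $w^t(\omega)$ and marks $m^t(\omega)$ recursively. Suppose the marks before stage $t$ are defined. The *record* of player $i$ lists the marks at that player's earlier turns. Scenarios with the same record form a *cell* of player $i$.

Consider tables $z:\omega\mapsto z(\omega)\in[-1,1]^d$ such that each $z_i$ is constant on the cells of $i$. Choose such a table $z^t$ with the following property, where $w^t(\omega)=g^t(Q^t(z^t(\omega)))$:
$$\text{on each cell of } i,\ \ z_k^t\text{ is the lower }\mu\text{-median of }w_k^t\text{ for every coordinate }k\text{ of }i.\tag{4.2}$$
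A lower median with fixed weights is monotone in the values and commutes with adding constants, so it is continuous. Brouwer's theorem therefore gives a solution of (4.2). We fix one solution for each stage and each of the finitely many possible collections of cells.

Finally, set
$$m^t(\omega)=\operatorname{mk}^t\big(w^t_{k_t}(\omega)-z^t_{k_t}(\omega),\sigma^t_{i_t}\big)+f_t\pmod 3,\tag{4.3}$$
with values in $\{-1,0,1\}$.

By induction, $z^t(\omega)$ and $w^t(\omega)$ depend on $f$ and on the seed only through their entries before $t$. In particular, every sequence of marks occurs in some scenario.

**4.2. The algorithm.** All the tables are computed before play begins.

> **Algorithm 1** (player $i$ at stage $t$)
>
> 1. Let $Z_i^t$ be the value of $z_i^t$ on the cell of your actual record. Play $X_i^t=Q_i^t(Z_i^t)$.
> 2. Let $\hat W_i^t$ be the average of $w_i^t(\omega)$ over all scenarios, with weights
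> $$\mu(\omega)\prod_{t'<t:\ i_{t'}=i}\big(1+B^{t'}w^{t'}_{k_{t'}}(\omega)/2\big).$$
> 3. Set $a_i^t=\|\hat W_i^t-Z_i^t\|^2/d$, $\ A_i^t=\sum_{t'\le t}a_i^{t'}$ and $s_i^t=\lceil\log(6T/(1+A_i^t))\rceil$.
> 4. If $i_t=i$, append $M^t=\operatorname{mk}^t(\hat W^t_{k_t}-Z^t_{k_t},s_i^t)$ to your record. Then privately draw a *reading* $B^t\in\{-1,1\}$ with mean $Y^t_{k_t}/2$.

Since $a_i^t\le4$, the levels $(s_i^t)$ form an admissible schedule. Given the seed, the forecasts, estimates, levels and marks are deterministic functions of the readings.

## 5. Explicit regret bounds

Define the *complexity* of the realized sequence of games by
$$K=\min_{g\in\mathcal M}\{\log(1/\pi(g))+\Delta_g\},\qquad \Delta_g=\sum_{t\le T}\|v^t-g^t\|_\infty^2 .$$
Let $\varphi(h)=\sqrt{h\log^3(e^3+1/h)}$. This function is increasing, tends to $0$ as $h\to0$, and satisfies $\varphi(ah)\le\sqrt a\,\varphi(h)$ for $a\ge1$.

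**Theorem 5.1.** *For every $T$, $\mathcal M$ and $\pi$, there is a seed with the following property. If all players follow Algorithm 1 in any environment of Section 3.1, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\operatorname{NGap}(T)\le CDN^3\sqrt d\;T\,\varphi\!\left(\frac{K+\log^2(6T)+\log(1/\delta)}{T}\right)+D^2\log(6T).$$

The seed is deterministic and may be known to nature. The proof bounds the number of nonzero marks and the estimation error by the description length of a scenario that reproduces the play. These quantities control the number of faults, which in turn controls the description length.

**5.1. Proof of the bound.** Fix $g\in\mathcal M$ and put $W^t=g^t(X^t)$. Define
$$f_t=M^t-\operatorname{mk}^t(W^t_{k_t}-Z^t_{k_t},s^t_{i_t})\pmod 3,\qquad \omega_g=(g,(s_i^t),f).$$
Induction using (4.3) gives $z^t(\omega_g)=Z^t$, $w^t(\omega_g)=W^t$ and $m^t(\omega_g)=M^t$. Set
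$$\ell=\log\frac1{\mu(\omega_g)},\qquad I=\#\{t:M^t\ne0\},\qquad J=\#\{t:f_t\neq0\},$$
$$R=\sum_t\log\frac{1+B^tW^t_{k_t}/2}{1+B^t\hat W^t_{k_t}/2}.$$

**Lemma 5.2.** *For every seed and every sequence of readings, $I\le4N\ell$ and $R\le N\ell$. Moreover, for every integer $j\ge1$,*
$$\ell\le\log(1/\pi(g))+Nn^2+j+2jJ+2Te^{-j}.\tag{5.1}$$

*Proof.* Suppose that player $i$ records $M^t=1$. By (4.2), the first term of (4.3) equals $1$ on at most half the mass of the player's cell. Elsewhere in the cell, a mark of $1$ requires one particular nonzero value of $f_t$. Given $g$, $\sigma$ and the earlier faults, that value has probability at most $1/(2e)<1/4$.

The new cell therefore has at most $3/4$ of the mass of the old one, and the same holds when $M^t=-1$. The player's cells are nested and always contain $\omega_g$. So the player records at most $\ell/\log(4/3)\le4\ell$ nonzero marks.

At each turn of $i$, the total weight in step 2 is multiplied by $1+B^t\hat W^t_{k_t}/2$. This total starts at $1$ and is at least the weight of $\omega_g$. Hence the turns of $i$ contribute at most $\ell$ to $R$.

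Finally, the pattern $f$ has prior probability at least $2^{-j}(e^{-j}/2)^J(1-e^{-j})^T$, which gives (5.1). □

Next, put $s=\min_i s_i^T$ and define
$$\alpha_t=\sum_i\frac{a_i^t}{(\kappa s_i^t)^2},\qquad \beta_t=\frac{\|\hat W^t-W^t\|^2}{d},\qquad \alpha=\sum_t\alpha_t,\qquad\beta=\sum_t\beta_t,$$
$$\zeta_g=\max\Big\{0,\ \ \frac\alpha2-I,\ \ \frac\beta{48}-\frac R2,\ \ J-\frac{2(\alpha+2\beta)}{\kappa s}\Big\}.$$
For each $g$, the quantity $\zeta_g$ is a function of the seed and the readings alone.

**Lemma 5.3.** *There is a seed such that, in every environment and for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\zeta_g\le\Delta_g+2\log\frac{2}{\delta\pi(g)}\qquad\text{for all }g\in\mathcal M.$$

*Proof.* We first work under an auxiliary law $\mathbb P_g$. The seed entries are independent and uniform, and $B^t$ has mean $W^t_{k_t}/2$ given the seed and the earlier readings.

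Condition on the seed entries and readings before $t$. This fixes $Z^t$, $W^t$, $\hat W^t$ and the levels $s_i^t$. We make three conditional estimates.

*Marks.* The probability that $M^t\ne0$ is $\alpha_t$. Hence the mean of $\exp(-\mathbf 1\{M^t\ne0\})$ is at most $e^{-\alpha_t/2}$.

*Estimation.* For $w,\hat w\in[-1,1]$,
$$\begin{aligned}\frac12\sum_{b=\pm1}\sqrt{(1+bw/2)(1+b\hat w/2)}&=1-\frac14\sum_{b=\pm1}\Big(\sqrt{1+bw/2}-\sqrt{1+b\hat w/2}\Big)^2\\&\le1-\frac{(w-\hat w)^2}{48}.\end{aligned}$$
Let $R_t$ be the $t$-th term of $R$. Averaging over $k_t$ shows that the mean of $e^{-R_t/2}$ is at most $e^{-\beta_t/48}$.

*Faults.* Fix $k_t=k$. Write $\xi=\hat W_k^t-Z_k^t$, $\xi'=W_k^t-Z_k^t$ and $L=\kappa s^t_{i_t}$. The probability over $\tau_t$ that $f_t\neq0$ is $|\xi^2-\xi'^2|/L^2$ if $\xi\xi'\ge0$, and $\max\{\xi^2,\xi'^2\}/L^2$ otherwise. In both cases it is at most
$$\frac{2|\xi||\xi-\xi'|+(\xi-\xi')^2}{L^2}\le\frac1L\Big(\frac{\xi^2}{L^2}+2(\xi-\xi')^2\Big).$$
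Averaging over $k$, the probability of a fault is at most $p_t=(\alpha_t+2\beta_t)/(\kappa\min_i s_i^t)$. Hence the mean of $\exp(\mathbf 1\{f_t\ne0\})$ is at most $e^{2p_t}$.

Multiply each of these estimates over $t$, and use $s_i^t\ge s$ in the last one. Each of the four terms defining $\zeta_g$ then has an exponential moment of at most $1$, so $\mathbb E_g e^{\zeta_g}\le4$. By averaging, some seed satisfies
$$\sum_g\pi(g)\,\mathbb E_g[e^{\zeta_g}\mid\text{seed}]\le4.\tag{5.2}$$

Fix this seed and return to the true environment. Given $\mathcal F^{t-1}$, the reading $B^t$ has mean $y_t/2$, where $y_t=v^t_{k_t}(X^t)$. Put
$$\Lambda_g=\prod_t\frac{1+B^tW^t_{k_t}/2}{1+B^ty_t/2}.$$
Conditioning backwards from stage $T$ gives $\mathbb E[\Lambda_g\mathbf 1\{B=b\}]=\mathbb P_g(B=b\mid\text{seed})$ for every sequence $b$. Thus (5.2) says that $\sum_g\pi(g)\mathbb E[\Lambda_ge^{\zeta_g}]\le4$.

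The $t$-th factor of $\Lambda_g^{-1}$ has conditional mean
$$1+\frac{(y_t-W^t_{k_t})^2}{4-(W^t_{k_t})^2}\le\exp\big(\|v^t-g^t\|_\infty^2\big),$$
so $\mathbb E[\Lambda_g^{-1}e^{-\Delta_g}]\le1$. By Cauchy–Schwarz,
$$\mathbb E\sum_g\pi(g)e^{(\zeta_g-\Delta_g)/2}\le2 .$$
Markov's inequality completes the proof. □

**Lemma 5.4.** *Let $H=\log(1/\pi(g))+Nn^2+\zeta_g$. For every seed and every sequence of readings,*
$$\sum_t\|Z^t-W^t\|^2\le CdN^5\,T\varphi(H/T)^2 .$$

*Proof.* Put $\lambda=\lceil\log(e^3+T/H)\rceil$ and $r=\min\{s,\lambda\}$. Lemma 5.2 and the definition of $\zeta_g$ give
$$\alpha\le8N\ell+2H,\qquad\beta\le24N\ell+48H,\qquad J\le\frac{112N\ell}{\kappa r}+2H .$$
Apply (5.1) with $j=cr$. Since $\kappa=448cN$, we obtain
$$\ell\le\frac\ell2+6crH+2Te^{-cr}.$$
Solving for $\ell$ and substituting back yields
$$\alpha\le98NcrH+32NTe^{-cr},\qquad\beta\le336NcrH+96NTe^{-cr}.\tag{5.3}$$

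Fix a player $i$. The stages with $s_i^t\ge r+2$ form an initial segment, on which $A_i^t<6Te^{-r-1}\le3Te^{-r}$. At every other stage, $s_i^t\le2r$. Therefore
$$A_i^T\le3Te^{-r}+4\kappa^2r^2\alpha .$$
By (4.1) and the bound $r^2e^{-r}\le1$, we have $128N\kappa^2r^2e^{-cr}\le e^{-r}$. With $\Gamma=392Nc\kappa^2\lambda^3H$, it follows from (5.3) that
$$A_i^T\le4Te^{-r}+\Gamma,\qquad\beta\le Te^{-r}+\Gamma.\tag{5.4}$$

We claim that $Te^{-r}\le\Gamma$. If $r=\lambda$, then $Te^{-r}\le H\le\Gamma$. If $r=s$, a player with $s_i^T=s$ has $1+A_i^T\ge6Te^{-r}$, and (5.4) gives $2Te^{-r}\le1+\Gamma$. This proves the claim.

Consequently,
$$\frac1d\sum_t\|Z^t-W^t\|^2\le2\sum_iA_i^T+2\beta\le14N\Gamma\le CN^4c^3\lambda^3H .$$
The lemma follows because $c^3\le CN$. □

*Proof of Theorem 5.1.* Use the seed of Lemma 5.3, and let $g$ attain the minimum defining $K$. Put $h=(K+\log^2(6T)+\log(1/\delta))/T$. With probability at least $1-\delta$ we have $H\le CNTh$, and then
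$$\sum_t\|Z^t-v^t(X^t)\|^2\le2\sum_t\|Z^t-W^t\|^2+2d\Delta_g\le CdN^6\,T\varphi(h)^2 .$$
Now apply (2.1). □

**5.2. Variation bounds.** Define
$$V_T=\sum_{t<T}\|v^{t+1}-v^t\|_\infty,\qquad S_T=\#\{t<T:v^{t+1}\ne v^t\}.$$
Below, $\tilde O$ hides factors polynomial in $N$, $d$, $D$ and $\log T$.

**Corollary 5.5.** *Let $T\ge2$, and suppose that the fields $v^t$ lie in a known linear space of dimension $p$. There is a policy, independent of $V_T$ and $S_T$, under which, with probability at least $1-1/T$,*
$$\operatorname{NGap}(T)=\tilde O\Big(\min\Big\{\sqrt{pT}+p^{1/3}T^{2/3}V_T^{1/3},\ \sqrt{p(1+S_T)T}\Big\}\Big).$$

This covers the mixed extensions of all finite games with payoffs in $[-1,1]$, with $p=N\prod_id_i$.

*Proof.* The unit ball of the space has a $1/T$-net with at most $(3T)^p$ elements. Let $\pi$ be the law of a sequence that starts uniformly in this net and is redrawn uniformly with probability $1/T$ at each stage. A model with at most $m$ changes satisfies
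$$\log(1/\pi(g))\le1+(m+1)(p+1)\log(3T).$$

Start a new segment whenever $v^t$ is more than $\eta$ away from the first field of the current segment. On each segment, use the net point nearest to that first field. The resulting model has at most $\min\{S_T,V_T/\eta\}$ changes, and $\Delta_g\le T(\eta+1/T)^2$.

Taking $\eta=(pV_T/T)^{1/3}+1/T$ gives $K=\tilde O(p+p^{2/3}V_T^{2/3}T^{1/3})$. Taking $\eta=1/T$ gives $K=\tilde O(p(1+S_T))$. Apply Theorem 5.1. □

The dependence on $T$, $V_T$ and $S_T$ is optimal up to logarithms, by the block argument of Besbes et al. [3].

**Proposition 5.6.** *Consider one player with $\mathcal X=[0,1]$ and linear payoffs, and let $0<V\le T$ and $S\in\{0,\dots,T-1\}$. Every policy has expected Nash gap at least $T^{2/3}V^{1/3}/23$ on some sequence with $V_T\le V$, and at least $\sqrt{(1+S)T}/23$ on some sequence with $S_T\le S$.*

*Proof.* Use blocks of length $m$, and put $\eta=1/(4\sqrt m)$. On each block the gradient is $\pm\eta$, with an independent fair sign. Signals take values in $\{-1,1\}$.

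The two laws of the signals in a block have relative entropy at most $3m\eta^2$. By Pinsker's inequality, their total variation distance is below $1/2$. The expected gap at each stage is therefore at least $\eta/4$. Also $V_T\le2\eta T/m$. Take $m=\lceil(T/V)^{2/3}\rceil$ for the first claim and $m=\lceil T/(1+S)\rceil$ for the second. □

*Remark 1.* Without monotonicity, $V_T$ cannot be replaced by the variation of an equilibrium path. Let $\mathcal X_1=[-1,1]$, $\mathcal X_2=[0,1]$, $u_2^t=0$ and $u_1^t=\theta^tx_1(x_2-b)$. Here the $\theta^t$ are independent fair signs, $b\in\{0,1\}$, and signals are exact. The profile $(0,b)$ is an equilibrium at every stage, and the expected stage gap is $\mathbb E|X_2^t-b|$. Player 2 learns nothing about $b$, so $\mathbb E\operatorname{NGap}(T)\ge T/2$ for one value of $b$.

## 6. Regret minimization and equilibrium

**6.1. Tracking Nash equilibria.** The following definition adapts the notion of a completely deterministic sequence [20].

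**Definition 6.1.** A sequence $(v^t)$ in $\mathcal C$ has *zero entropy* if, for every $\eta>0$, there are a length $m$, a dictionary of at most $e^{\eta m}$ words in $\mathcal C^m$, and a concatenation $(g^t)$ of these words such that
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\|v^t-g^t\|_\infty^2\le\eta .$$

Here are three kinds of examples.

- Convergent sequences and periodic sequences need only one word.
- Relatively compact sequences with $V_T=o(T)$ can use long constant words from a finite net.
- Quasi-periodic sequences $v^t=G(t\vartheta)$, with $G$ continuous on a torus, can use long orbit segments started from a finite net of the torus.

**Theorem 6.2.** *There is a policy, depending only on the action sets, with the following property. In every environment of Section 3.1, $\operatorname{NGap}(T)=o(T)$ almost surely on the event that $(v^t)$ has zero entropy.*

*Proof.* The space $\mathcal C$ is separable. Allowing error $2\eta$ in Definition 6.1, we may restrict the letters to a countable dense set. Enumerate all finite dictionaries of equal-length words over this set.

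Epoch $j\ge0$ consists of the stages $2^j\le t<2^{j+1}$. In each epoch, restart the policy of Theorem 5.1 with the following prior. Choose one of the first $j+1$ dictionaries uniformly. Then choose independently and uniformly each word of a concatenation that meets the epoch.

Suppose that $(v^t)$ has zero entropy, and fix $\eta$ and a corresponding dictionary. For large $j$, the complexity in epoch $j$ satisfies
$$K_j\le\log(j+1)+(2^j/m+2)\eta m+(2\eta+o(1))2^{j+1}=(5\eta+o(1))2^j .$$
Since $\eta$ is arbitrary, $K_j=o(2^j)$.

Apply Theorem 5.1 with $\delta=2^{-j-1}$. By Borel–Cantelli, its bound almost surely holds in all but finitely many epochs. The gap in epoch $j$ is then $o(2^j)$. Summing over epochs proves the claim, since stage gaps are nonnegative. □

**Corollary 6.3.** *Let $(\theta^t)$ be a stationary process on a finite set $\Theta$, independent of the players' coins, with entropy rate $h$.*

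*(a) If $h=0$, the policy of Theorem 6.2 tracks equilibrium almost surely, for every assignment of concave games to the states.*

*(b) If $h>0$, there is an assignment of one-player games, with exact signals, for which every policy has $\liminf_T\mathbb E\operatorname{NGap}(T)/T>0$.*

*Proof.* (a) Fix $\eta\in(0,1)$. At most $e^{\eta m}$ words of length $m$ have probability at least $e^{-\eta m}$. The entropy of $(\theta^1,\dots,\theta^m)$ is $o(m)$. By Markov's inequality, the remaining words have total probability at most $\eta^2/4$ when $m$ is large.

By Birkhoff's theorem and Markov's inequality, their limiting frequency among consecutive blocks is at most $\eta/4$, with probability at least $1-\eta$. On this event, the condition of Definition 6.1 holds for $\eta$, and hence for all larger values. Letting $\eta\to0$ shows that the sequence of games has zero entropy almost surely.

(b) Let $\mathcal X$ be the simplex on $\Theta$, and let $u^t(x)=x_{\theta^t}$. The expected stage gap is the error probability of a randomized prediction of $\theta^t$ from its past. The conditional entropy of $\theta^t$ given its past is at least $h$. Fano's inequality [6] therefore bounds this probability away from zero. □

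**6.2. Learning in ergodic environments.** Fix a known product probability measure $\nu=\bigotimes_i\nu_i$ on $[-1,1]^d$, with support $\mathcal S$. A *kernel* is a continuous function $\rho:\mathcal X\times\mathcal S\to[0,\infty)$ such that each $\rho(x,\cdot)$ is a probability density with respect to $\nu$.

An *ergodic environment* is a stationary ergodic sequence of kernels $(\rho^t)$, drawn before play and independently of the players' coins, with $\mathbb E\log\|\rho^1\|_\infty<\infty$. Given this sequence and the past, $Y^t$ has density $\rho^t(X^t,\cdot)$. Accordingly, $v^t(x)=\int y\,\rho^t(x,y)\,\nu(dy)$.

If $\mathcal S$ is finite, the moment condition is automatic, and all signal laws that are continuous in the actions are allowed. The kernels and their law are unknown, and no mixing rate is assumed.

**Theorem 6.4.** *There is a deterministic policy, depending only on the action sets and $\nu$, under which $\operatorname{BGap}(T)=o(T)$ almost surely in every ergodic environment.*

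A player's signals need not be stationary, since they depend on the others' learning. Single-agent universal prediction therefore does not apply directly. Instead, we place a universal prior on the environment and solve for mutually consistent forecasts.

*Proof.* **Step 1: the prior.** We ignore the countably many dyadic cubes of $\nu$-measure zero. Take a countable dense set of kernels, and average each in $y$ over the cubes of each dyadic grid. Replace every resulting function $\bar\rho$ by the functions $(\bar\rho+\eta)/(1+\eta)$ with rational $\eta>0$. List these as $q_2,q_3,\dots$, and put $q_1\equiv1$.

Each $q_j$ is a positive density, continuous in $x$ and constant in $y$ on the cubes of some grid. By uniform continuity,
$$\text{for every kernel }\rho\text{ and every }\eta>0,\text{ some }j\text{ satisfies }\rho\le e^\eta q_j.\tag{6.1}$$

Given $k,m\ge1$ and a positive rational Markov transition rule $\chi$ of order $m$ on $[k]$, define an index process $(\theta^t)$. It equals $1$ for $t\le k$, is independent and uniform on $[k]$ for the next $m$ stages, and then follows $\chi$. Let $\pi$ be a mixture of these countably many laws, with positive weights.

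Under $\pi$ we have $\theta^t\le t$. At stage $t$, use one finite grid that serves all of $q_1,\dots,q_t$.

**Step 2: the policy.** Let $c_i^t$ list the grid cubes containing player $i$'s earlier signals. The player uses a forecast $Z_i^t=z_i^t(c_i^t)$ and plays $Q_i^t(Z_i^t)$. Let $\mathbb P'$ be the law under which $\theta\sim\pi$ and $Y^t$ has density $q_{\theta^t}(X^t,\cdot)$.

The tables before stage $t$ determine the joint law of $\theta^t$ and $(c_i^t)_i$. Choose the tables $z_i^t$ so that, for all $i$,
$$Z_i^t=\mathbb E'\Big[\int y_i\,q_{\theta^t}(Q^t(Z^t),y)\,\nu(dy)\ \Big|\ c_i^t\Big].$$
This is a fixed-point equation for a continuous self-map of a finite-dimensional cube, so it has a solution.

Under $\mathbb P'$, the joint density of the indices and past signals depends on the signals only through their cubes. Since $\nu$ is a product measure, conditioning on player $i$'s actual signals gives the same expectation. Thus
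$$Z_i^t=\mathbb E'[Y_i^t\mid\mathcal F_i^{t-1}],\qquad\text{while}\qquad\bar v_i^t=\mathbb E[Y_i^t\mid\mathcal F_i^{t-1}].$$

**Step 3: forecast errors.** Fix $i$, and put $G_T=\sum_{t\le T}\|Z_i^t-\bar v_i^t\|_\infty^2$. Let $L_T^i$ be the log-likelihood ratio of $(Y_i^1,\dots,Y_i^T)$ under $\mathbb P$ relative to $\mathbb P'$.

Any two densities $a,b$ satisfy $\int\sqrt{ab}\le1-\|a-b\|_1^2/8$. On $[-1,1]^{d_i}$, their means differ by at most $\|a-b\|_1$ in each coordinate. Applying these facts to successive conditional densities gives
$$\mathbb E\exp(G_T/8-L_T^i/2)\le1.\tag{6.2}$$

**Step 4: the likelihood ratio.** Fix $\eta>0$ and an integer $k$. In the true environment, let $\theta^t$ be the least $j\le k$ with $\rho^t\le e^\eta q_j$. Set $\theta^t=1$ if there is no such $j$, or if $t\le k$. For $t>k$ we then have $\rho^t\le e^{\gamma_t}q_{\theta^t}$, where
$$\gamma_t=\eta+\mathbf 1\{\text{there is no such }j\}\log\|\rho^t\|_\infty .$$
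By (6.1) and dominated convergence, we may choose $k$ so that $\mathbb E\gamma_t\le2\eta$. Define
$$L_T=\log\frac{\mathbb P(\theta^1,\dots,\theta^T)}{\pi(\theta^1,\dots,\theta^T)}+\sum_{t\le T}\log\frac{\rho^t(X^t,Y^t)}{q_{\theta^t}(X^t,Y^t)} .$$

The process $(\theta^t)_{t>k}$ is finite-valued, stationary and ergodic. Let $h$ be its entropy rate. The Shannon–McMillan–Breiman theorem [6] states that $-T^{-1}\log\mathbb P(\theta^1,\dots,\theta^T)\to h$ almost surely.

Since $h$ is the limit of the conditional entropies given $m$ past symbols, some rule $\chi$ has expected logarithmic loss at most $h+\eta$. Birkhoff's theorem, applied to this loss and to $\gamma_t$, yields
$$\limsup_T L_T/T\le3\eta\quad\text{almost surely}.\tag{6.3}$$

Every nonnegative function $F$ of the first $T$ signals satisfies $\mathbb E[e^{-L_T}F]\le\mathbb E'F$. To see this, condition on the kernels, integrate over the signals, and then sum over the index sequences. Taking $F=e^{L_T^i}$ gives
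$$\mathbb E\exp(L_T^i-L_T)\le1.\tag{6.4}$$

By (6.2), (6.4), Markov's inequality and Borel–Cantelli, almost surely $G_T\le4L_T+24\log T$ for all large $T$. Hence $\limsup_T G_T/T\le12\eta$ by (6.3). Since $\eta$ is arbitrary, $G_T=o(T)$ for every player. Inequality (2.1), with $w^t=\bar v^t$, completes the proof. □

**6.3. An impossibility result in two-player zero-sum games.** The Bayes gap vanishes only if players eventually act on arbitrarily weak private information. We now show that this can keep them away from Nash equilibrium.

**Theorem 6.5.** *Let $\mathcal X_1=[-1,1]^2$ and $\mathcal X_2=[-1,1]$, and let $\nu$ be uniform on $\{-1,1\}^3$. Suppose that a policy has $\operatorname{BGap}(T)=o(T)$ almost surely in every ergodic environment of zero-sum games. Then there is a deterministic, convergent sequence of zero-sum games on which*
$$\limsup_{T\to\infty}\operatorname{NGap}(T)/T\ge1/10\quad\text{almost surely}.$$

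*Proof.* Write player 1's action as $(x_1,x_1')$. For independent fair signs $\theta^t$ and numbers $\varepsilon_t\in(0,1/4]$, let
$$u_1^t=-u_2^t=\tfrac14x_1x_2+\varepsilon_t(\theta^tx_1+\theta^{t+1}x_1').$$
The three signal coordinates are conditionally independent signs with the required means. Let $U^t$ be the signal for $x_1'$, and let $X_1^t$ denote the first action coordinate. Adding the players' gaps shows that
$$\text{the Nash gap at stage }t\text{ is at least }|X_1^t|/4-\varepsilon_t.\tag{6.5}$$

First let $\varepsilon_t\equiv\varepsilon$, which gives an ergodic environment. For $t\ge2$, let $\mathcal B^t$ be generated by the players' coins and all signals before stage $t$ except $U^{t-1}$. The pair $(\theta^t,U^{t-1})$ is independent of $\mathcal B^t$. Moreover, $X_2^t$ is $\mathcal B^t$-measurable and $\mathbb E[\theta^t\mid U^{t-1}]=\varepsilon U^{t-1}$.

Thus the first coordinate of $\bar v_1^t$ equals $b_t+\varepsilon^2U^{t-1}$, for some $\mathcal B^t$-measurable $b_t$. The event $E_t=\{b_tU^{t-1}\ge0\}$ belongs to $\mathcal B^{t+1}$ and has probability at least $1/2$ given $\mathcal B^t$. On $E_t$, the stage Bayes gap is at least $\varepsilon^2(1-|X_1^t|)$. The martingale law of large numbers and the hypothesis on the policy give
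$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}|X_1^t|\ge\frac12\quad\text{almost surely}.\tag{6.6}$$

Each signal coordinate takes each of its values with conditional probability in $[1/4,3/4]$. Changing finitely many $\varepsilon_t$ therefore changes the law of play only by a bounded density. So (6.6) holds whenever $(\varepsilon_t)$ is eventually constant.

Now put $T_0=0$ and set $\varepsilon_t=1/(4j)$ for $T_{j-1}<t\le T_j$. By (6.6), we can choose the $T_j$ successively so large that
$$\mathbb P\Big(\frac1{T_j}\sum_{t\le T_j}|X_1^t|<\frac25\Big)\le2^{-j}.$$
Later choices do not affect these probabilities. Borel–Cantelli and (6.5) then give $\limsup_T\operatorname{NGap}(T)/T\ge1/10$ almost surely.

By Fubini's theorem, the same holds for some fixed sequence of signs $(\theta^t)$. The corresponding games converge to the zero-sum game with payoff $x_1x_2/4$. □

## 7. Concluding remarks

When computation is unrestricted, equilibrium tracking from private noisy gradients does not require monotonicity. It is enough that the sequence of games has zero entropy. In ergodic environments of positive entropy, with regular signal laws, players can still learn to respond optimally to their own information, although no single policy always achieves both goals.

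Several questions remain open. We do not know which classes of games admit efficient policies with the bound of Theorem 5.1, or whether that bound survives under noise with only finite variance. We have also not proved guarantees against players who abandon the policy. Finally, the Bayes gap concerns stage payoffs, and an analogue of Theorem 6.4 for patient players would have to account for their influence on each other's future beliefs.
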